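# Short Proofs Linking $\mathcal U$-Hessians to Epi-derivatives and Proximal Points to $\mathcal V$-space Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the two main theorems of Mifflin and Sagastizábal (J. Convex Analysis 12 (2005), 81–93). Both concern a prox-regular function with a global quadratic minorant at a relative interior subgradient. The first says that a Hessian of the quadratic sub-Lagrangian, when it exists, gives the second-order epi-derivative on $\mathcal U$. The second says that, if the subgradient is zero and the nearby relative interior subgradients share a trajectory of $\mathcal V$-space minimizers, then proximal points of nearby points lie on that trajectory for large proximal parameters. The proofs use one growth inequality and one completion of a square, and no earlier result on sub-Lagrangians or proximal mappings.

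*Keywords:* $\mathcal U$-Lagrangian, proximal point, second-order epi-derivative

*Mathematics Subject Classification:* 49J52, 90C31, 49J53

## 1. Introduction and motivation

In 1980 Lemaréchal [6] asked what should replace the Hessian for a nonsmooth function $f$. One answer is the second-order epi-derivative [15, Chapter 13]. Another comes from $\mathcal{VU}$-theory [7], which minimizes $f$ along the subspace $\mathcal V$ of its kinks and differentiates the result along the orthogonal subspace $\mathcal U$. Hare and Poliquin [5] extended this construction to prox-regular functions by means of the quadratic sub-Lagrangian.

In [13], Mifflin and Sagastizábal proved two theorems in this setting, for a relative interior subgradient at which $f$ has a global quadratic minorant.

- When the sub-Lagrangian has a Hessian, the two answers agree on $\mathcal U$ [13, Theorem 3.2].
- When the subgradient is zero and all relative interior subgradients give a common trajectory of $\mathcal V$-space minimizers, nearby proximal points with large parameter lie on it [13, Theorem 3.5].

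Their proofs rest on results of [5] on existence and outer semicontinuity of the minimizers and on strict differentiability of the sub-Lagrangian. They also use a quadratic estimate for the minimizers [13, Lemma 3.1] and the Lipschitz continuity of the proximal mapping [15, Proposition 13.37].

We prove both theorems without any of these tools. For the first, approximate minimizers suffice, and a first-order inequality makes them tangent to $\mathcal U$. For the second, we write the proximal objective on a translate of $\mathcal V$ as a sum of two terms, each visibly minimized on the trajectory. The hypotheses become weaker as a by-product. The first theorem needs only one of its two regularity assumptions, and the second needs prox-regularity only for uniqueness of the proximal point.

The closest earlier work is [13] itself. From it we keep the lower estimate for the epi-derivative, the use of $\mathcal V$-space minimization to attain that estimate, and the idea of choosing a subgradient that depends on the proximal center. Deducing tangency from relative interior subgradients goes back to [7, Corollary 3.5]. Adding a quadratic to $f$, and our argument for uniqueness of proximal points, are standard; see [14]. Our contribution is the way these devices are combined, in particular (12) and (13) below.

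Proximal-track results for convex and for structured functions appear in [11] and [12]. Under partial smoothness, identification results are given in [1] and [4], and second-order formulas in [3] and [9]. Proximal points are related to identifiable sets in [8], and localized $\mathcal U$-Lagrangians are studied in [2] and [10]. The theorems below assume neither a smooth manifold nor an identifiable set.

Section 2 collects the definitions and introduces an auxiliary function. Subsection 3.1 treats epi-derivatives, and Subsection 3.2 treats proximal points.

## 2. Basic definitions and notation

Throughout, $f:\mathbb R^n\to\overline{\mathbb R}$ is lower semicontinuous (lsc) and finite at $\bar x$.

### 2.1. Notions from Variational Analysis

We follow [15] and write $\partial f$ for the limiting subdifferential.

- A vector $g$ is a *regular subgradient* at $x$ if $f(x+y)\ge f(x)+\langle g,y\rangle+o(|y|)$. Every such vector belongs to $\partial f(x)$.
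- If $f$ is *subdifferentially regular* at $\bar x$, then every element of $\partial f(\bar x)$ is a regular subgradient [15, Corollary 8.11]. We use nothing else about this notion.
- The function $f$ is *prox-regular* at $\bar x$ for $\bar g\in\partial f(\bar x)$, with parameter $\rho$, if
$$f(x')\ge f(x)+\langle g,x'-x\rangle-\tfrac\rho2|x'-x|^2 \tag{1}$$
for all $x,x'$ near $\bar x$ and $g\in\partial f(x)$ near $\bar g$, provided $f(x)$ is near $f(\bar x)$. Taking $x=\bar x$ shows that the elements of $\partial f(\bar x)$ near $\bar g$ are then regular subgradients.

For $\tau>0$, put
$$\Delta_\tau(w):=\frac{f(\bar x+\tau w)-f(\bar x)-\tau\langle\bar g,w\rangle}{\tau^2/2}.$$
The *second-order epi-derivative* $\mathrm d^2f(\bar x|\bar g)(w)$ exists and equals $\ell$ provided that
$$\liminf_{\tau\searrow0,\ w'\to w}\Delta_\tau(w')\ge\ell
\qquad\text{and}\qquad
\limsup_{\tau\searrow0}\Delta_\tau(w_\tau)\le\ell\ \text{ for some } w_\tau\to w .$$

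The *proximal points* of $x$ with parameter $\mu>0$ are the minimizers of $f+\frac\mu2|\cdot-x|^2$.

### 2.2. $\mathcal{VU}$-decomposition and sub-Lagrangians

Given $\bar g\in\partial f(\bar x)$, let $\mathcal V$ be the linear hull of $\partial f(\bar x)-\bar g$, and let $\mathcal U:=\mathcal V^\perp$. We write $y=y_{\mathcal U}+y_{\mathcal V}$ for the orthogonal decomposition. Since $\bar g+\mathcal V$ is the affine hull of $\partial f(\bar x)$,
$$\bar g\in\operatorname{ri}\partial f(\bar x)\ \Longrightarrow\ \bar g+\gamma\in\operatorname{ri}\partial f(\bar x)\ \text{ for all small }\gamma\in\mathcal V. \tag{2}$$

For $g\in\partial f(\bar x)$ and $u\in\mathcal U$, the *quadratic sub-Lagrangian* is
$$\Phi_R(u;g_{\mathcal V}):=\inf_{v\in\mathcal V}\Big\{f(\bar x+u+v)-\langle g_{\mathcal V},v\rangle+\tfrac R2|v|^2\Big\}. \tag{3}$$
The set of minimizers in (3) is denoted by $W_R(u;g_{\mathcal V})$. For convex $f$, the function $\Phi_0$ is the $\mathcal U$-Lagrangian of [7]. When $\Phi_R$ has a Hessian at $0$, we use only the resulting second-order Taylor expansion.

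The quadratic minorant condition of [13], with $\rho>0$, is
$$f(x)\ge f(\bar x)+\langle\bar g,x-\bar x\rangle-\tfrac\rho2|x-\bar x|^2\quad\text{for all }x\in\mathbb R^n. \tag{4}$$

### 2.3. An auxiliary function

Suppose that (4) holds and $R>\rho$. Set $a:=(R-\rho)/2>0$ and
$$G(y):=f(\bar x+y)-f(\bar x)-\langle\bar g,y\rangle+\tfrac R2|y|^2 .$$
Then $G(0)=0$, and (4) reads
$$G(y)\ge a|y|^2\quad\text{for all }y\in\mathbb R^n. \tag{5}$$
Because $|u+v|^2=|u|^2+|v|^2$, definition (3) gives, for $u\in\mathcal U$ and $\bar g+\gamma\in\partial f(\bar x)$,
$$\Psi(u):=\inf_{v\in\mathcal V}G(u+v)=\Phi_R(u;\bar g_{\mathcal V})-f(\bar x)-\langle\bar g,u\rangle+\tfrac R2|u|^2, \tag{6}$$
$$W_R(u;\bar g_{\mathcal V}+\gamma)=\operatorname*{argmin}_{v\in\mathcal V}\big\{G(u+v)-\langle\gamma,v\rangle\big\}. \tag{7}$$

## 3. Main results

### 3.1. From $\mathcal U$-Hessians to epi-derivatives

The following statement contains [13, Theorem 3.2], where both regularity conditions are assumed.

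**Theorem 3.1.** *Suppose that $\bar g\in\operatorname{ri}\partial f(\bar x)$, that (4) holds, and that $f$ is either subdifferentially regular at $\bar x$ or prox-regular there for $\bar g$. If, for some $R>\rho$, the function $\Phi_R(\cdot;\bar g_{\mathcal V})$ has a Hessian $H$ at $0$, then for each $w\in\mathcal U$ the second-order epi-derivative exists and*
$$\mathrm d^2f(\bar x|\bar g)(w)=\langle w,Hw\rangle .$$

**Proof.** By (5), $\Psi\ge0=\Psi(0)$. So the Taylor expansion of $\Psi$ obtained from (6) has no constant or linear term:
$$\Psi(u)=\tfrac12\langle u,Hu\rangle+\tfrac R2|u|^2+o(|u|^2). \tag{8}$$
Also, $\Delta_\tau(w')=2G(\tau w')/\tau^2-R|w'|^2$. Since $G(\tau w')\ge\Psi(\tau w'_{\mathcal U})$, relation (8) gives
$$\liminf_{\tau\searrow0,\ w'\to w}\Delta_\tau(w')\ge\langle w,Hw\rangle .$$

For the upper estimate, choose for each small $\tau$ a point $w_\tau\in w+\mathcal V$ with
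$$G(\tau w_\tau)\le\Psi(\tau w)+\tau^3=\tfrac{\tau^2}2\big(\langle w,Hw\rangle+R|w|^2\big)+o(\tau^2). \tag{9}$$
Then $\limsup_{\tau\searrow 0}\Delta_\tau(w_\tau)\le\langle w,Hw\rangle$, because $|w_\tau|\ge|w|$. It remains to show that $w_\tau\to w$.

By (5) and (9), $w_\tau$ is bounded. For each small $\gamma\in\mathcal V$, (2) and either regularity condition make $\bar g+\gamma$ a regular subgradient at $\bar x$, so
$$\langle\gamma,y\rangle\le G(y)+o(|y|). \tag{10}$$
Put $y=\tau w_\tau$, divide by $\tau$ and use (9). This gives $\limsup_{\tau\searrow0}\langle\gamma,w_\tau\rangle\le0$. The same holds for $-\gamma$, so $\langle\gamma,w_\tau\rangle\to0$. The small vectors $\gamma$ span $\mathcal V$, hence $w_\tau-w=(w_\tau)_{\mathcal V}\to0$. $\square$

**Remark 3.2.** If $w\notin\mathcal U$, take for $\gamma$ in (10) a small positive multiple of $w_{\mathcal V}$. Then $\Delta_\tau(w')\to+\infty$ as $\tau\searrow0$ and $w'\to w$. Thus, under the hypotheses of Theorem 3.1, the epi-derivative exists in every direction. Compare [2, Lemma 18].

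**Remark 3.3.** For convex $f$, Theorem 3.1 also holds with $R=\rho=0$, as in [13, Remark 3.3]. Indeed, (2) and the subgradient inequality give $\kappa>0$ such that
$$G(y)\ge\kappa|y_{\mathcal V}|\quad\text{for all }y\in\mathbb R^n. \tag{11}$$
So $\Psi\ge0$ still holds, and (9) yields $w_\tau-w=O(\tau)$ directly.

### 3.2. From $\mathcal V$-space minimizers to proximal points

The next statement contains [13, Theorem 3.5] and its localized form [13, Remark 3.7]. It requires (4) for the zero subgradient only.

**Theorem 3.4.** *Suppose that $0\in\operatorname{ri}\partial f(\bar x)$ and that (4) holds with $\bar g=0$. Suppose also that there are $R>\rho$, $\eta>0$ and a function $v_{\partial f}:\mathcal U\to\mathcal V$ such that*
$$v_{\partial f}(u)\in W_R(u;g_{\mathcal V})\quad\text{whenever } u\in\mathcal U,\ g\in\operatorname{ri}\partial f(\bar x),\ |u|\le\eta,\ |g|\le\eta .$$
*Then, for each $\mu>R$, the following hold for all $x$ close enough to $\bar x$.*

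(i) *The point $x$ has a proximal point, and every proximal point $p$ of $x$ satisfies*
$$p=\bar x+u+v_{\partial f}(u),\quad\text{where } u=(p-\bar x)_{\mathcal U}.$$

(ii) *If, in addition, $f$ is prox-regular at $\bar x$ for $0$ with parameter $\rho$, then the proximal point is unique.*

**Proof.** Translate so that $\bar x=0$ and $f(\bar x)=0$. By (2) and (7), after shrinking $\eta$, the point $v_{\partial f}(u)$ minimizes $G(u+\cdot)-\langle\gamma,\cdot\rangle$ over $\mathcal V$ for all $u\in\mathcal U$ and $\gamma\in\mathcal V$ of norm at most $\eta$.

(i) Up to an additive constant, the proximal objective is
$$J(y):=G(y)+\tfrac{\mu-R}2|y|^2-\mu\langle x,y\rangle .$$
It is lsc and, by (5), coercive, so it has a minimizer. Let $p$ be any minimizer and put $u:=p_{\mathcal U}$. From $J(p)\le J(0)=0$ and (5) we get $a|p|^2\le G(p)\le\mu|x||p|$, and so $|p|\le\mu|x|/a$.

For small $x$ we therefore have $|u|\le\eta$, and $\hat v:=v_{\partial f}(u)$ minimizes $G(u+\cdot)$. Hence
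$$a|\hat v|^2\le G(u+\hat v)\le G(p)\le\mu^2|x|^2/a. \tag{12}$$
Consequently $\gamma:=\mu x_{\mathcal V}-(\mu-R)\hat v$ is $O(|x|)$, uniformly in the choice of $p$. In particular, $|\gamma|\le\eta$ for small $x$. Completing the square gives, for all $v\in\mathcal V$,
$$J(u+v)=\big[G(u+v)-\langle\gamma,v\rangle\big]+\tfrac{\mu-R}2|v-\hat v|^2+c, \tag{13}$$
where $c$ does not depend on $v$. The bracket attains its finite minimum at $\hat v$, and the next term is minimized only at $\hat v$. So $\hat v$ is the only minimizer of $J(u+\cdot)$ on $\mathcal V$. Since $p_{\mathcal V}$ is a minimizer, $p_{\mathcal V}=\hat v$.

(ii) Let $p$ and $p'$ be proximal points of $x$, and put $g:=\mu(x-p)$. Minimality of $p$ says that
$$f(y)\ge f(p)+\langle g,y-p\rangle-\tfrac\mu2|y-p|^2\quad\text{for all }y,$$
with equality at $y=p'$. In particular, $g\in\partial f(p)$. By the bounds in (i), $p$, $p'$, $g$ and $f(p)=G(p)-\frac R2|p|^2$ all tend to $0$ with $x$. So (1) applies at $p$ for small $x$. Comparing it with the equality at $p'$ gives $(\mu-\rho)|p'-p|^2\le0$, that is, $p'=p$. $\square$

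**Remark 3.5.** For convex $f$, Theorem 3.4 also holds with $R=\rho=0$ and any $\mu>0$, as in [13, Remark 3.6]. Here $J$ is strongly convex, so it has a unique minimizer $p$. From $J(p)\le0$ and $G\ge0$ we get $|p|\le2|x|$ and $G(p)\le2\mu|x|^2$. By (11), estimate (12) can be replaced by $\kappa|\hat v|\le G(u+\hat v)\le G(p)\le2\mu|x|^2$. The conclusion then follows from (13) as before.

**Remark 3.6.** Theorems 3.1 and 3.4(i) apply to some functions that are not prox-regular. On $\mathbb R^2$, take $f(u,v)=\big|v-|u|^{3/2}\big|$ and $\bar x=\bar g=0$. As a maximum of two $C^1$ functions, $f$ is subdifferentially regular, with $\partial f(0)=\{0\}\times[-1,1]$. Condition (4) holds because $f\ge0$. For small $u$ and $\gamma$, the minimizer in (3) with $g_{\mathcal V}=\gamma$ is $v_{\partial f}(u)=|u|^{3/2}$. Thus $\Phi_R(u;0)=\frac R2|u|^3$ near $0$, and this function has Hessian $0$ at $0$.

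However, (1) fails for every $\rho$ at $x=0$, $g=(0,\gamma)$ and $x'=(u,|u|^{3/2})$, when $0<\gamma\le1$ and $u\neq0$ is small enough. The estimate $v_{\partial f}(u)=O(|u|^2)$, on which the proof of [13, Theorem 3.2] relies, also fails in this example.
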